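\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{prosealgorithm}[1]
  {\begin{quote}\textbf{\textit{#1}:}\ \ignorespaces}{\end{quote}}

\newcommand{\TBP}{\textsc{Timely Bin Packing}}
\newcommand{\Coin}{\textup{Coin-Greedy}}
\newcommand{\Parity}{\textup{Parity-Greedy}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}

\title{Randomized Online Timely Bin Packing:\\
A Lower Bound of $7/4$,\\ Tight for Laminar Inputs with Separated Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online \TBP{}, each item is revealed with a size and a deadline. It may wait until that deadline, and it leaves in a unit-capacity bin that is never reopened. The goal is to use as few bins as possible. In 2025, Aminian gave a deterministic $2$-competitive algorithm and a lower bound of $3/2$ for randomized algorithms. In 2026, Chiang, Hon, Huang, and Yang gave a simpler $2$-competitive algorithm and raised the question of what randomization can achieve.

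We improve the lower bound to $7/4$. It holds for every randomized algorithm against an oblivious adversary, even if the time intervals are laminar and no size lies in $(1/4,3/4)$. On this class of inputs, we show that $7/4$ is exactly the optimal ratio and that a single random bit suffices to attain it. For arbitrary intervals and no size in $(1/3,2/3)$, we give a $9/5$-competitive algorithm, which places the optimal ratio for that class between $1.75$ and $1.8$. Both algorithms are $2$-competitive on all inputs. We do not determine the optimal randomized ratio for unrestricted inputs.
\end{abstract}

\section{Introduction}

An algorithm for classical online \textsc{Bin Packing} has to place each item before it sees the next one, but it may return to a bin at any later moment. Online \TBP{}, introduced by Khattar~\cite{khattar}, reverses these two features. An item may be held back until its deadline, while a bin is filled in one step and then leaves for good.

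Think of a depot that sends out trucks. A bulky shipment is waiting, and it will take up most of a truck whenever it goes. Now a small parcel becomes due. Sending the two together costs nothing extra. However, that truck has little space for other parcels, so a second truck may be needed soon afterwards. In that event nothing was saved, and the bulky shipment can no longer accompany a later parcel.

In this paper, we study how well a randomized algorithm can make this kind of decision. We begin with the formal model.

\subsection{Problem Definition}

An input $I$ is a finite sequence of items, indexed in order of arrival. Item $p$ has a size in $(0,1]$, an arrival time $a_p$, and a deadline $d_p\ge a_p$, all revealed at time $a_p$. Its \emph{interval} is $[a_p,d_p]$. A packing partitions the items into bins of total size at most $1$ and gives each bin a packing time that lies in the intervals of all its items. An online algorithm chooses the bins packed at time $t$ knowing only the items with $a_p\le t$. An item is \emph{pending} from its arrival until it is packed, and a pending item is \emph{due} when the current time is its deadline.

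Write $\mathcal A(I)$ for the number of bins used by algorithm $\mathcal A$, and $\OPT(I)$ for the minimum over all packings. A randomized algorithm is \emph{$\rho$-competitive} on a class of inputs if $\E[\mathcal A(I)]\le\rho\OPT(I)$ for every $I$ in the class. The adversary is oblivious: $I$ does not depend on the random choices of $\mathcal A$.

An item is \emph{small} if its size is at most $1/2$, and \emph{large} otherwise. The \emph{room} of a large item is $1$ minus its size. We consider two restrictions on the input.
\begin{enumerate}
\item For an integer $k\ge2$, an input is \emph{$k$-separated} if no size lies in the open interval $(1/k,1-1/k)$. Then small items have size at most $1/k$, and large items have room at most $1/k$. Every input is $2$-separated.
\item An input is \emph{laminar} if the intervals of any two small items are disjoint or one contains the other. The intervals of large items are not restricted.
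\end{enumerate}

\subsection{Prior Work}

Khattar~\cite{khattar} obtained a deterministic lower bound of $1.2$. Aminian~\cite{aminian} raised it to $3/2$ and proved a randomized lower bound that tends to $3/2$ with the length of the input~\cite[Theorem~4.2.2]{aminian}. Aminian also showed that, if items may be split, filling bins in deadline order is optimal. Giving each split item a bin of its own then yields the $2$-competitive algorithm Discrete-Greedy.

Chiang, Hon, Huang, and Yang~\cite{chhy} proposed Thrifty-Greedy, which scans the pending items in deadline order and takes each one that fits. Its ratio is exactly $2$. Without being told the input class, it achieves the optimal deterministic ratios of $1$ for identical sizes and $3/2$ for sizes in $\{1/3,2/3\}$. They ask whether randomization can bring the general ratio below $2$.

Our starting point is their tight example for Thrifty-Greedy. There, items of size $1-\varepsilon$ wait while tiny items become due one after another. The optimum packs an urgent tiny item with each large item, and Thrifty-Greedy does not. Another algorithm could easily handle that example. We develop it into a distribution on which every online algorithm misses about three quarters of these savings.

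\subsection{Our Contributions}

\paragraph{A lower bound of $7/4$.}
Our main result, Theorem~\ref{thm:lower}, is that no randomized online algorithm has a competitive ratio below $7/4$. This remains true on laminar $4$-separated inputs, and if an additive constant is allowed.

The input consists of many rounds of tiny items. Each round can be served by one large item with enough room, but the room needed is known only afterwards. We arrange the large items at the leaves of a randomly pruned tree. While a large item waits, its chance of serving the current round climbs from nearly $0$ to $1$, but its last opportunity comes at a uniformly random point of this climb. Waiting until the chance is $x$ therefore saves about $x(1-x)\le1/4$ bins. An offline packing saves one bin for almost every large item.

\paragraph{Laminar inputs with no size in $(1/4,3/4)$.}
Theorem~\ref{thm:parity} gives a matching upper bound for this class. The algorithm, \Parity{}, is $7/4$-competitive and uses one random bit in total. It tries a large item at every second opportunity, and the bit decides whether it uses the odd or the even ones.

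\paragraph{Arbitrary intervals with no size in $(1/3,2/3)$.}
For this larger class, Theorem~\ref{thm:coin} shows that a second algorithm, \Coin{}, is $9/5$-competitive. This is within $0.05$ of the optimal ratio for the class.

\medskip
Both algorithms run in polynomial time. As with Thrifty-Greedy, they need no advance knowledge of the input class, and they never use more than $2\OPT(I)$ bins (Theorem~\ref{thm:general}). Our upper bounds below $2$ do require the stated restrictions.

\subsection{Other Related Work}

Chiang, Hon, Iwama, and Yang~\cite{chiy} study a deadline model in which items must be assigned to bins on arrival, and they prove a deterministic lower bound of $11/5$ there. Their adversary, like ours, conceals whether a revealed deadline will turn out to be early or late. In bin packing with delays~\cite{azar,epstein}, waiting costs take the place of deadlines.

Some of our tools have counterparts elsewhere. The lower bound uses Yao's principle~\cite{yao}. Withdrawing resources at random, so that the algorithm cannot tell which to spend first, is the idea behind the hard instance of Karp, Vazirani, and Vazirani~\cite{kvv} for online matching. Here all deadlines are announced, and the tree recreates this uncertainty. Using a random bit to choose the phase of an alternating rule goes back at least to the list-update algorithm BIT~\cite{rws}.

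\section{The Proposed Algorithms}
\label{sec:algorithms}

A bin is \emph{hosted} if it contains a large item, called its \emph{host}, and \emph{plain} otherwise. Every packing has one hosted bin per large item, so the task is to save plain bins.

Order the small items by deadline, with ties broken by index. A \emph{prefix algorithm} is an algorithm that produces a feasible packing and obeys two rules.
\begin{enumerate}
\item Each bin, after receiving its host if it has one, receives the longest initial segment of the pending small items that fits.
\item A plain bin is packed only when some small item is due.
\end{enumerate}
The plain bins cut a run into \emph{epochs}. Each epoch ends with a plain bin, except for the last epoch, which has none. An item is \emph{fresh} if it arrived during the current epoch.

Both of our algorithms are prefix algorithms, so we only need to say when bins are packed and which hosts they have.

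\begin{prosealgorithm}{Coin-Greedy}
At each time, repeat the following while a small item is due. If this is the first such iteration of the current epoch and the first pending small item is fresh, toss a fair coin. If it shows heads and a large item is pending, pack a bin hosted by a pending large item with the most room. In every other case, pack a plain bin.

Once no small item is due, pack a hosted bin for each due large item.
\end{prosealgorithm}

The second algorithm uses \emph{checkpoints} $t_1<\dots<t_m$. Set $t_0=-\infty$, and let $t_i$ be the earliest deadline of a small item arriving after $t_{i-1}$, as long as there is such an item. Checkpoints can be recognized online.

Each large item owns two \emph{tickets}. The \emph{candidates} at checkpoint $t_i$ are
\begin{itemize}
\item the large items from which no ticket has been drawn and whose intervals contain $t_i$;
\item the large items from which exactly one ticket has been drawn, even if their deadlines have passed.
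\end{itemize}
If there is a candidate, we draw one ticket from the candidate with the most room, breaking ties by index. The draws depend only on the input, and not on which items have been packed.

\begin{prosealgorithm}{Parity-Greedy}
Choose $\beta\in\{0,1\}$ uniformly at the start. At each time $t$, do the following.
\begin{enumerate}
\item If $t$ is a checkpoint $t_i$, perform the draw. If $i\equiv\beta\pmod2$ and a ticket is drawn from a pending item, pack a bin hosted by that item.
\item While a small item is due, pack a plain bin.
\item Pack a hosted bin for each due large item.
\end{enumerate}
\end{prosealgorithm}

Expired items are kept as candidates in order to obtain the following property.

\begin{lemma}\label{lem:parity}
If the tickets of a large item are drawn at $t_i$ and $t_j$, then $j-i$ is odd. Consequently, if $i\equiv\beta\pmod2$ and the item drawn at $t_i$ has deadline at least $t_i$, then \Parity{} packs it in Step~1 at time $t_i$.
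\end{lemma}
\begin{proof}
Call the item $c$, and let $i<j$. It is a candidate at all of $t_i,\dots,t_j$. Hence each checkpoint strictly between $t_i$ and $t_j$ draws from some item $c'$ that is preferred to $c$. No ticket of $c'$ was drawn before $t_i$, since otherwise $c'$ would have been a candidate at $t_i$. Both tickets of $c'$ are drawn before $t_j$, since otherwise it would be a candidate at $t_j$. The $j-i-1$ intermediate draws thus come in pairs.

For the second statement, an earlier draw of the same item has the other parity. So the item has not been packed in Step~1, and Step~3 cannot have packed it yet.
\end{proof}

\section{Performance Analysis}
\label{sec:analysis}

We first develop a tool for all prefix algorithms, and then apply it with $k=2$, $3$, and $4$ in turn. Fix an input $I$ and an optimal packing $O^*$. Let $L$ be the number of large items, and let $Q$ and $P$ be the numbers of plain bins of $O^*$ and of the algorithm. Thus $\OPT(I)=L+Q$, and the algorithm uses $L+P$ bins.

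\subsection{A Counter for the Backlog}

Suppose that $I$ is $k$-separated. We follow $O^*$ and a prefix algorithm side by side. At each time, the arrivals come first, then the bins of $O^*$, and then the \emph{turn} of the algorithm. We maintain an integer counter $r$, initially $0$:
\begin{itemize}
\item a hosted bin of $O^*$ adds $1$ to $r$, and a plain bin of $O^*$ adds $k$;
\item a plain bin of the algorithm replaces $r$ by $\max\{r-(k-1),0\}$.
\end{itemize}
For a small item $p$, let $W(p)$ be the total size of the algorithm's pending small items that precede or equal $p$ in the order. Define $W^*(p)$ in the same way for $O^*$. The next lemma is a quantitative form of the usual exchange argument for packing in deadline order.

\begin{lemma}\label{lem:counter}
For every small item $p$, the following hold.
\begin{enumerate}
\item[(a)] At all times, $W(p)\le W^*(p)+r/k$.
\item[(b)] If $p$ is due during the algorithm's turn, then $r\ge1$. If moreover $p$ is not fresh, then $r\ge2$.
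\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we check each event. An arrival changes $W(p)$ and $W^*(p)$ equally. A bin of $O^*$ lowers $W^*(p)$ by at most $1/k$ if it is hosted and by at most $1$ if it is plain, which the increase in $r$ offsets. A hosted bin of the algorithm can only lower $W(p)$.

Now consider a plain bin of the algorithm. If $W(p)$ drops to $0$, the inequality holds. Otherwise, all items in the bin were counted in $W(p)$, and the next item did not fit. That item has size at most $1/k$, so $W(p)$ drops by more than $(k-1)/k$.

For (b), $O^*$ has already packed every item with deadline at most $d_p$. Hence $W^*(p)=0<W(p)$, and (a) gives $r\ge1$.

Suppose that $p$ is not fresh. Let $r_0$ be the counter just before the algorithm's latest plain bin, and let $g$ be the total amount added since then. Just before that bin, $W(p)>1$, because $p$ was pending and was left out. At the same moment, $W^*(p)\le g/k$, because $O^*$ has since packed all the items counted there. By (a), $r_0+g\ge k+1$. The present counter is therefore at least $r_0-(k-1)+g\ge2$.
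\end{proof}

Call a plain bin of the algorithm \emph{thin} if $r=1$ just before it is packed. We next show that a suitable host would have prevented such a bin.

\begin{lemma}\label{lem:thin}
Suppose that an epoch ends with a thin bin $b$. Then $O^*$ packs exactly one bin $b^*$ during the epoch, and $b^*$ has a host $c$. Between $b^*$ and $b$, the algorithm packs no large item whose room is at least that of $c$.
\end{lemma}
\begin{proof}
Let $p$ be a small item that is due just before $b$. By Lemma~\ref{lem:counter}(b), it is fresh, so $O^*$ packs it in some bin $b^*$ during the epoch. Within the epoch, the counter does not decrease before $b$, and it reaches only $1$. Hence $b^*$ is the only bin of $O^*$ in the epoch, it is hosted, and $r=0$ just before it.

Every small item that precedes or equals $p$ has deadline at most $d_p$. Thus $O^*$ packs it in $b^*$ or earlier. In particular, none of these items arrives after $b^*$, and just before $b^*$ the value $W^*(p)$ is at most the room of $c$. By Lemma~\ref{lem:counter}(a), $W(p)$ is at most the room of $c$ from that moment on. A host with at least this much room, packed between $b^*$ and $b$, would therefore take $p$ along. But $p$ is still pending just before $b$.
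\end{proof}

Neither proof uses the intervals of large items. Both lemmas therefore remain valid if we move a bin of $O^*$ to another time that lies in the intervals of all its small items.

\subsection{General Inputs}

Take $k=2$. By Lemma~\ref{lem:counter}(b), each plain bin of the algorithm lowers the counter by exactly $1$. The total amount added is $L+2Q$. So $P\le L+2Q$, which gives the following theorem.

\begin{theorem}\label{thm:general}
Every prefix algorithm uses at most $2\OPT(I)$ bins on every input $I$. In particular, this holds for \Coin{} and \Parity{}, whatever their random choices.
\end{theorem}

\subsection{Inputs with No Size in \texorpdfstring{$(1/3,2/3)$}{(1/3, 2/3)}}

Take $k=3$, and consider \Coin{}. A thin bin lowers the counter by $1$, and every other plain bin lowers it by $2$. Our task is thus to bound the number $T$ of thin bins.

When a coin is tossed, the first pending small item is fresh and due. Hence $O^*$ has packed it during the current epoch, in a bin that we call the \emph{reference bin} of the toss. An epoch has at most one toss, so different tosses have different reference bins. If $r=1$ at the toss, the reference bin is hosted. We call a toss
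\begin{itemize}
\item \emph{safe} if $r\ge2$;
\item \emph{blocked} if $r=1$ and the algorithm packed the host of the reference bin in response to an earlier heads;
\item \emph{free} otherwise.
\end{itemize}
Let $n_{\mathrm s}$, $n_{\mathrm b}$, and $n_{\mathrm f}$ be the expected numbers of tosses of these three types. The type of a toss is determined before its outcome, and there are at most $|I|$ tosses. So, in expectation, half of the tosses of each type show heads.

\begin{lemma}\label{lem:toss}
An epoch that ends with a thin bin contains a blocked toss or a free toss showing tails.
\end{lemma}
\begin{proof}
We have $r\le1$ throughout the epoch. By Lemma~\ref{lem:counter}(b), the due items in its first iteration are fresh. So a coin is tossed, and the toss is not safe. Its reference bin is the bin $b^*$ of Lemma~\ref{lem:thin}, with host $c$.

Suppose that the toss is free. Then $c$ has not been packed in response to heads. It has not been packed at its deadline either, as this would have happened after $b^*$, contrary to Lemma~\ref{lem:thin}. So $c$ is pending. On heads, the algorithm would pack a host with at least the room of $c$, again contrary to Lemma~\ref{lem:thin}.
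\end{proof}

Lemma~\ref{lem:toss} implies
\begin{equation}\label{eq:thin}
\E[T]\le n_{\mathrm b}+\tfrac12n_{\mathrm f}.
\end{equation}
Different blocked tosses refer to different hosts, and each heads packs at most one host. Hence $n_{\mathrm b}\le\frac12(n_{\mathrm s}+n_{\mathrm b}+n_{\mathrm f})$, that is,
\begin{equation}\label{eq:blocked}
n_{\mathrm b}\le n_{\mathrm s}+n_{\mathrm f}.
\end{equation}

Next, consider a free toss showing heads. If its epoch ends with a plain bin, that bin is not thin. The counter must then rise after the toss, so the epoch contains a second bin of $O^*$. Let $Z=1$ if the last epoch contains a free toss showing heads, and $Z=0$ otherwise. Counting the bins of $O^*$ epoch by epoch gives
\begin{equation}\label{eq:count}
n_{\mathrm s}+n_{\mathrm b}+\tfrac32n_{\mathrm f}\le\OPT(I)+\E[Z].
\end{equation}
From \eqref{eq:thin}--\eqref{eq:count}, we obtain
\[
\E[T]\le\tfrac35n_{\mathrm b}+\tfrac25(n_{\mathrm s}+n_{\mathrm f})+\tfrac12n_{\mathrm f}
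\le\tfrac35\bigl(n_{\mathrm s}+n_{\mathrm b}+\tfrac32n_{\mathrm f}\bigr)
\le\tfrac35\OPT(I)+\E[Z].
\]

Finally, the counter gains $L+3Q$ in total, loses $2P-T$, and ends with a value of at least $Z$. Thus $2P-T\le L+3Q-Z$, and
\[
\E[L+P]\le\tfrac32(L+Q)+\tfrac12\E[T-Z]\le\tfrac95\OPT(I).
\]
We have proved the following.

\begin{theorem}\label{thm:coin}
\Coin{} is $9/5$-competitive on inputs with no size in $(1/3,2/3)$.
\end{theorem}

\subsection{Laminar Inputs with No Size in \texorpdfstring{$(1/4,3/4)$}{(1/4, 3/4)}}

Take $k=4$, and let $I$ be laminar. We analyze the two runs of \Parity{} together, each with its own counter. Let $P_\beta$ be the number of plain bins in run $\beta$. If there is no small item, both runs are optimal, so assume $m\ge1$.

Let $u_i$ be the first arrival time of a small item after $t_{i-1}$, and let $u_{m+1}=\infty$. Then $u_i\le t_i<u_{i+1}$. \emph{Stage $i$} is the period $[u_i,u_{i+1})$, except that stage $1$ also includes all earlier times. In stage $i$, the run with $\beta\equiv i\pmod2$ is \emph{active}, and the other run is \emph{passive}.

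No small item has its deadline in $[u_i,t_i)$. Indeed, by the definition of $t_i$, such an item would have arrived by time $t_{i-1}<u_i$. Its interval would then cross that of a small item arriving at $u_i$, whose deadline is at least $t_i$. Also, no small item arrives before $u_1$. Hence both runs pack the plain bins of stage $i$ at time $t_i$ or later.

For the analysis, move every bin of $O^*$ with packing time in $(t_i,u_{i+1})$ back to $t_i$. No small item arrives in that period, so Lemmas~\ref{lem:counter} and~\ref{lem:thin} still apply. We now have two properties.
\begin{itemize}
\item \textbf{(S1)} Within a stage, all bins of $O^*$ come before all plain bins of the two runs.
\item \textbf{(S2)} Stage $i$ contains a bin of $O^*$ that was not moved and has packing time in $[u_i,t_i]$, namely the bin of an item that defines $t_i$.
\end{itemize}

Say that a stage \emph{fails} if its active run packs a thin bin during it. By (S1) and Lemma~\ref{lem:thin}, only the first plain bin of a run in a stage can be thin.

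\begin{lemma}\label{lem:fail}
At most $m/2$ stages fail.
\end{lemma}
\begin{proof}
Suppose that stage $i$ fails, and let $b$ be the thin bin. By (S1), the epoch of $b$ contains all bins of $O^*$ in the stage. So the bin $b^*$ of Lemma~\ref{lem:thin} is the one in (S2). Let $c_i$ be its host and $\tau_i\in[u_i,t_i]$ its packing time. Since $b^*$ was not moved, $\tau_i$ lies in the interval of $c_i$. We charge the stage to a large item.

\emph{Case 1: both tickets of $c_i$ were drawn before $t_i$.} Charge the stage to $c_i$.

\emph{Case 2: at most one ticket of $c_i$ was drawn before $t_i$.} We claim that $c_i$ is a candidate at $t_i$. If not, none of its tickets has been drawn, and its deadline lies in $[\tau_i,t_i)$. The active run then packs $c_i$ at its deadline, between $b^*$ and $b$, contradicting Lemma~\ref{lem:thin}.

So a ticket is drawn at $t_i$ from an item $c$ with at least the room of $c_i$. By Lemma~\ref{lem:thin}, the active run does not pack $c$ in Step~1 at time $t_i$. By Lemma~\ref{lem:parity}, the deadline of $c$ is before $t_i$, and hence this ticket is its second. Charge the stage to $c$.

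No item is charged twice in Case~1, since the hosts $c_i$ are distinct. No item is charged twice in Case~2, since it has only one second ticket. Suppose that an item is charged by stage $i$ in Case~1 and by stage $j$ in Case~2. Then $j<i$, and its deadline is before $t_j\le t_{i-1}<\tau_i$. This is impossible, as its interval contains $\tau_i$.

Thus each failed stage accounts for two drawn tickets of its own, and at most $m$ tickets are drawn.
\end{proof}

It remains to count the plain bins. Define
\[
F(r)=\lceil r/3\rceil,\qquad G(r)=\lceil(r-1)/3\rceil .
\]
Both functions are nonnegative for integers $r\ge0$ and vanish at $0$. A plain bin is packed with $r\ge1$ and changes $r$ to $\max\{r-3,0\}$. It therefore lowers $F(r)$ by exactly $1$. It also lowers $G(r)$ by exactly $1$ unless it is thin, in which case $G(r)$ is unchanged.

Let $r_{\mathrm a}$ and $r_{\mathrm p}$ be the counters of the active and passive runs at the start of stage $i$, and set
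\[
\Phi_i=F(r_{\mathrm a})+G(r_{\mathrm p}).
\]
Define $\Phi_{m+1}$ in the same way from the final counters, with the roles exchanged once more. Then $\Phi_1=0\le\Phi_{m+1}$.

Suppose that $O^*$ has $x$ hosted and $y$ plain bins in stage $i$, and put $w=x+4y$. Let $g_i$ be the total number of plain bins that the two runs pack in the stage. Let $f_i=1$ if the stage fails, and $f_i=0$ otherwise. By (S1), both counters rise by $w$ before any of these $g_i$ bins is packed. Count the bins of the active run with $G$ and those of the passive run with $F$. As the runs exchange roles after the stage, we get
\[
g_i+\Phi_{i+1}=f_i+G(r_{\mathrm a}+w)+F(r_{\mathrm p}+w).
\]
Since the ceiling function is subadditive,
\begin{equation}\label{eq:stage}
g_i-f_i+\Phi_{i+1}-\Phi_i\le\Bigl\lceil\frac{w-1}3\Bigr\rceil+\Bigl\lceil\frac{w+1}3\Bigr\rceil .
\end{equation}

We claim that the right side is at most $\frac32x+\frac72y-\frac12$. By (S2), $x+y\ge1$. For $(x,y)=(1,0)$ and $(0,1)$, the right side equals $1$ and $3$, as required. Now let $x+y\ge2$. The numbers $w-1$ and $w+1$ differ modulo $3$, so the two roundings add at most $1$ in total. The right side is then at most
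\[
\tfrac23w+1=\tfrac32x+\tfrac72y-\tfrac56(x+y)+1\le\tfrac32x+\tfrac72y-\tfrac23,
\]
which proves the claim.

Summing \eqref{eq:stage} over all stages and applying Lemma~\ref{lem:fail}, we obtain
\[
P_0+P_1\le\tfrac32L+\tfrac72Q-\tfrac m2+\sum_{i=1}^m f_i\le\tfrac32L+\tfrac72Q .
\]
The expected cost is therefore $L+\frac12(P_0+P_1)\le\frac74(L+Q)$.

\begin{theorem}\label{thm:parity}
\Parity{}, which uses one random bit, is $7/4$-competitive on laminar inputs with no size in $(1/4,3/4)$.
\end{theorem}

\section{The Lower Bound for Randomized Algorithms}
\label{sec:lower}

We construct a random input with $n$ large items. Its optimal cost is close to $n$, while every deterministic online algorithm needs about $7n/4$ bins or more in expectation. This section does not rely on Section~\ref{sec:analysis}, and it makes no assumption on how the algorithm fills its bins.

\subsection{The Input Distribution}

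Fix integers $D,M\ge2$. We will let $M$ grow first and $D$ afterwards.

\paragraph{The tree.}
Take the complete ordered $M$-ary tree with depths $0,\dots,D-1$. Number its $N=M^{D-1}$ leaves $1,\dots,N$ from left to right. For leaves $\ell$ and $j$, let $\delta(\ell,j)$ be the depth of their lowest common ancestor. Each node counts as its own ancestor, so $\delta(j,j)=D-1$.

For $0\le i\le D-2$, each node of depth $i+1$ has an independent coin that succeeds with probability $1-1/(D-i)$. A node is \emph{alive} if the coins of all its non-root ancestors succeed, and \emph{dead} otherwise. The product telescopes, giving
\begin{equation}\label{eq:alive}
\Pr[\text{a given node of depth $i$ is alive}]=\frac{D-i}{D}.
\end{equation}

\paragraph{The large items.}
Put
\[
\sigma_j=\frac{(D+1)^{-j}}{D^2M}\qquad(1\le j\le N).
\]
Each leaf $j$, alive or dead, has $M$ large items with interval $[0,j]$ and room $D\sigma_j$. There are $n=MN$ large items in all. Items with more room expire earlier.

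\paragraph{The rounds.}
For each alive leaf $\ell$, we play $DM$ rounds during the period $(\ell-1,\ell)$. Nothing arrives during the period of a dead leaf.

Each round is given an open time window $(\alpha,\omega)$. For the first round of leaf $\ell$, this is $(\ell-1,\ell)$. Divide the window by equally spaced points
\[
\alpha<a<\tau_0<\tau_1<\dots<\tau_{D-1}<\tau_D=\omega .
\]
At time $a$, small items $q_0,\dots,q_{D-1}$ arrive. Item $q_i$ has deadline $\tau_i$ and size $\sigma_{e_i}$, where $e_i$ is the rightmost leaf below the depth-$i$ ancestor of $\ell$.

Choose the \emph{level} $K$ of the round uniformly from $\{0,\dots,D-1\}$, independently of all other choices. The round \emph{lasts} for the period $[a,\tau_K]$ and \emph{passes on} the window $(\tau_K,\tau_{K+1})$, which is given to the next round of this leaf if there is one. Thus $q_0,\dots,q_K$ must be packed during the round, while its other items can wait until all rounds of the leaf are over. Different rounds last for disjoint periods.

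\medskip
The items of one round have nested intervals. The interval of any item from a later round of the same leaf is disjoint from those of $q_0,\dots,q_K$ and contained in those of $q_{K+1},\dots,q_{D-1}$. So the input is laminar; in fact, this remains true with the intervals of the large items included. It is also $4$-separated, because $D\sigma_1\le1/12$.

\begin{lemma}\label{lem:fit}
Consider a round of leaf $\ell$ and a large item $c$ of leaf $j\ge\ell$. If $i\le\delta(\ell,j)$, then $c,q_0,\dots,q_i$ fit in one bin. If $i>\delta(\ell,j)$, then $c$ and $q_i$ do not fit in one bin.
\end{lemma}
\begin{proof}
In the first case, $e_0\ge\dots\ge e_i\ge j$. So each of the at most $D$ small items has size at most $\sigma_j$. In the second case, $e_i<j$, and $q_i$ has size at least $(D+1)\sigma_j$.
\end{proof}

\subsection{The Cost of an Online Algorithm}

Fix a deterministic online algorithm $\mathcal A$. Call a round \emph{saved} if $\mathcal A$ packs no plain bin while it lasts, and let $S$ be the number of saved rounds. By \eqref{eq:alive}, the expected number of rounds is $N\cdot\frac1D\cdot DM=n$. Since $\mathcal A$ also packs $n$ hosted bins,
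\begin{equation}\label{eq:online}
\E[\mathcal A(I)]\ge2n-\E[S].
\end{equation}

For a large item $c$ of leaf $j$, let $A_{c,i}$ be the event that $\mathcal A$ packs $c$ during a round of a leaf $\ell$ with $\delta(\ell,j)=i$. The deadline of $c$ forces $\ell\le j$. We first bound the benefit of using an item, and then the probability of using it at a favorable moment.

\begin{lemma}\label{lem:saved}
$\displaystyle \E[S]\le\sum_c\sum_{i=0}^{D-1}\frac{i+1}{D}\Pr[A_{c,i}]$, where $c$ ranges over the large items.
\end{lemma}
\begin{proof}
Consider one round of a leaf $\ell$. Condition on all coins of the tree, with $\ell$ alive, and on the levels of all earlier rounds. This fixes the input up to the arrival time $a$ of the round, and $K$ is still uniform.

Compare the actual run with the run in which nothing arrives after time $a$. The latter does not depend on $K$, and the two runs agree through time $\tau_K$. For each large item $c$ that the latter run packs during $[a,\tau_{D-1}]$, let $h_c$ be the least index such that $c$ is packed by time $\tau_{h_c}$. The actual run packs $c$ during the round exactly when $K\ge h_c$, and it packs no other large items during the round. Write $\delta_c=\delta(\ell,j)$, where $j\ge\ell$ is the leaf of $c$.

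If the round is saved, $q_K$ is packed with one of these items $c$. By Lemma~\ref{lem:fit}, this requires $h_c\le K\le\delta_c$. Put $x=\Pr[K\ge h_c]$ and $y=\Pr[K\le\delta_c]=(\delta_c+1)/D$. Then
\[
\Pr[h_c\le K\le\delta_c]=\max\{x+y-1,0\}\le xy .
\]
By the union bound, the conditional probability that the round is saved is at most
\[
\sum_c\frac{\delta_c+1}{D}\,\Pr[\text{$c$ is packed during the round}].
\]
Remove the conditioning and sum over all rounds to finish the proof.
\end{proof}

\begin{lemma}\label{lem:stop}
For every large item $c$, we have $\displaystyle\sum_{i=0}^{D-1}\frac{\Pr[A_{c,i}]}{D-i}\le\frac1D$.
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_{D-1}=j$ be the path from the root to the leaf of $c$. We claim that
\begin{equation}\label{eq:stop}
\Pr[A_{c,i}\text{ and $j$ is alive}]=\frac{\Pr[A_{c,i}]}{D-i}.
\end{equation}
The event $A_{c,i}$ implies that $v_i$ is alive. This proves \eqref{eq:stop} for $i=D-1$.

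For $i<D-1$, every leaf $\ell\le j$ with $\delta(\ell,j)=i$ lies to the left of the subtree of $v_{i+1}$. As $\mathcal A$ is online, $A_{c,i}$ is determined by which leaves to the left of that subtree are alive and by the levels of their rounds. It is therefore independent of the coins of $v_{i+1},\dots,v_{D-1}$. By \eqref{eq:alive}, these coins all succeed with probability $1/(D-i)$. This proves \eqref{eq:stop}.

The events $A_{c,0},\dots,A_{c,D-1}$ are disjoint, because $c$ is packed only once. Hence the sum of \eqref{eq:stop} over $i$ is at most $\Pr[j\text{ is alive}]=1/D$.
\end{proof}

Since $(i+1)(D-i)\le(D+1)^2/4$, Lemmas~\ref{lem:saved} and~\ref{lem:stop} give
\[
\E[S]\le\frac{(D+1)^2}{4D}\sum_c\sum_{i=0}^{D-1}\frac{\Pr[A_{c,i}]}{D-i}\le\frac{(D+1)^2}{4D^2}\,n .
\]
Substituting into \eqref{eq:online}, we conclude that
\begin{equation}\label{eq:onlinefinal}
\E[\mathcal A(I)]\ge\Bigl(2-\frac{(D+1)^2}{4D^2}\Bigr)n .
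\end{equation}

\subsection{The Cost of an Offline Packing}

An offline algorithm knows which subtrees are dead, so it can use their large items before they expire.

\begin{lemma}\label{lem:offline}
$\E[\OPT(I)]\le\bigl(1+2D^2/\sqrt M\bigr)n$.
\end{lemma}
\begin{proof}
We assign rounds to distinct large items, so that a round of leaf $\ell$ and level $K$ receives an item of a leaf $j\ge\ell$ with $\delta(\ell,j)\ge K$. By Lemma~\ref{lem:fit}, this item can be packed with $q_0,\dots,q_K$ when they arrive. For an unassigned round, we put $q_0,\dots,q_K$ in a plain bin. Unused large items are packed alone.

The remaining small items of an alive leaf have total size at most $D^2M\sigma_1<1$. Their intervals all contain the window passed on by the last round of the leaf, so one more bin suffices for them. If $U$ rounds are unassigned, we thus have
\[
\OPT(I)\le n+N+U .
\]

We now describe the assignment. A round of level $i$ is handled by the depth-$i$ ancestor of its leaf. The large items of leaf $j$ are reserved for the deepest alive ancestor of $j$. In this way, different nodes never compete for an item.

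An alive leaf has its own $M$ large items. The number of rounds it handles is binomial, with mean $M$ and variance at most $M$. So it leaves at most $\sqrt M$ of them unassigned in expectation.

Now let $v$ have depth $i\le D-2$, and condition on $v$ being alive. Number its children $1,\dots,M$ from \emph{right to left}. Each child has $B=M^{D-1-i}$ large items below it. Let $X_s$ be the number of level-$i$ rounds below child $s$. Let $Y_s=B$ if this child is dead, and $Y_s=0$ otherwise. Thus $Y_s$ counts the items below child $s$ that are reserved for $v$.

Each of the $B/M$ leaves below a child is alive with conditional probability $1/(D-i)$. An alive leaf has $M$ rounds of level $i$ in expectation. Hence
\[
\E[X_s]=\frac{B}{D-i}=\E[Y_s].
\]
Under this conditioning, the differences $X_s-Y_s$ are independent, have mean zero, and have absolute value at most $DB$.

Scan the children in order. Assign each level-$i$ round to an unused item below a dead child scanned earlier, whenever there is one. This is allowed, since such an item belongs to a leaf further right below $v$. If the last unassigned round lies below child $h$, then all reserved items below the first $h$ children have been used by that point. The number of unassigned rounds is then $\sum_{s\le h}(X_s-Y_s)$.

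Doob's maximal inequality states that, for sums of independent mean-zero variables, the second moment of the largest absolute partial sum is at most four times that of the full sum. The expected number of rounds left unassigned by $v$ is therefore at most
\[
\E\Bigl[\max_{h\le M}\Bigl|\sum_{s\le h}(X_s-Y_s)\Bigr|\Bigr]\le2DB\sqrt M .
\]

There are $M^i$ nodes of depth $i$, and $M^iB=N$. Summing over the $D-1$ internal depths and the leaves gives
\[
N+\E[U]\le N+N\sqrt M+2D(D-1)N\sqrt M\le2D^2N\sqrt M=\frac{2D^2n}{\sqrt M}.\qedhere
\]
\end{proof}

We can now compare the two costs.

\begin{theorem}\label{thm:lower}
Suppose that a randomized online algorithm $\mathcal A$ and constants $\rho,C\ge0$ satisfy
\[
\E[\mathcal A(I)]\le\rho\OPT(I)+C
\]
for every laminar input $I$ with no size in $(1/4,3/4)$. Then $\rho\ge7/4$. In particular, no randomized algorithm for online \TBP{} has a competitive ratio below $7/4$.
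\end{theorem}
\begin{proof}
Average the assumed inequality over our input distribution. Inequality \eqref{eq:onlinefinal} holds for each fixed outcome of the algorithm's random choices, and hence also on average. Together with Lemma~\ref{lem:offline}, this gives
\[
2-\frac{(D+1)^2}{4D^2}\le\rho\Bigl(1+\frac{2D^2}{\sqrt M}\Bigr)+\frac{C}{M^D}.
\]
Let $M\to\infty$, and then let $D\to\infty$.
\end{proof}

\section{Conclusion}

We raised the randomized lower bound for online \TBP{} from $3/2$ to $7/4$. By Theorems~\ref{thm:parity} and~\ref{thm:lower}, the optimal ratio is exactly $7/4$ for laminar inputs with no size in $(1/4,3/4)$, where one random bit is as good as arbitrarily many. By Theorems~\ref{thm:coin} and~\ref{thm:lower}, it lies in $[7/4,9/5]$ for inputs with no size in $(1/3,2/3)$.

Two obstacles separate these results from the exact ratio on unrestricted inputs.
\begin{itemize}
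\item \emph{Crossing intervals.} Laminarity gave us the common stages in which the two runs of \Parity{} alternate. Do crossing intervals force a ratio above $7/4$, even when the sizes are separated?
\item \emph{Sizes near $1/2$.} With such sizes, a plain bin of a prefix algorithm may be barely half full, while a hosted bin of the optimum carries almost as much in small items. Our counter then yields only the factor $2$. Can a different packing rule achieve $9/5$ for all sizes?
\end{itemize}

\end{document}
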